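# Dynamic Matching of Heterogeneous Tasks: The Optimal Revenue Ratio of Randomized Long-Term Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner matches patient workers to tasks. Characteristics are initially unknown, effort is hidden, the payment rule is fixed, and the matching must eventually become permanent. Ahuja and van der Schaar gave a mechanism that attains the optimal long-run revenue when tasks are homogeneous and their qualities are bimodal. We remove both assumptions and require only that the full-effort revenue of each pair lies in a known interval $[1,\rho]$. We determine the best worst-case ratio of full-information revenue to equilibrium revenue, over mechanisms whose strategies form an equilibrium in every such market. For deterministic mechanisms it is exactly $1+\rho$, and a coalitionally stable mechanism attains it. If the planner may randomize and leave workers idle, and stability is not required, it is $\ln\rho+1+\Theta(1/\ln\rho)$ as $\rho\to\infty$, and at most $\ln\rho+2$ for every $\rho$. The upper bounds hold in dominant strategies. All utilities are limits of means.

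## I. Introduction

**Motivation.** A platform that forms long-term partnerships learns about workers by watching them work. A worker can shape what is learned by holding back effort, and she alone finds out what a task costs her. Ahuja and van der Schaar [1] modeled this problem and proposed the FILI mechanism, which assesses each worker on each task and then runs the Gale–Shapley (G-S) algorithm. They proved two main guarantees.

- FILI is coalitionally stable if more productive workers have lower costs and larger maximum efforts (their Assumption 1 and Theorem 2).
- FILI is revenue-optimal if a worker's characteristics are the same on all tasks, and each task's quality is so high or so low that all workers or none want to perform it (their Assumptions 2 and 3 and Theorem 4).

Under the last two assumptions, the workers and the planner agree on which tasks are best. In general, a worker may favor the very task on which she generates the least revenue. We ask how much revenue the planner can then secure.

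**Problem overview and contributions.** Let all full-effort revenues lie in a known interval $[1,\rho]$, with $\rho>1$. We consider long-term mechanisms that are *prior-free*, meaning that one strategy profile is an equilibrium in all such markets. The *ratio* of a mechanism is the worst-case quotient of the full-information revenue and its own revenue.

a. We give a deterministic variant of FILI that is coalitionally stable in every market and attains the full-information revenue under Assumptions 2 and 3 of [1]. In markets without ties it is revenue-optimal among stable prior-free mechanisms. Its ratio is $1+\rho$, the best possible for a deterministic mechanism.

b. Our main result concerns mechanisms that may randomize and leave workers idle, and need not be stable. Their optimal ratio $\Gamma^*(\rho)$ satisfies
$$\ln\rho+1+\frac1{2\ln\rho+4}\;\le\;\Gamma^*(\rho)\;\le\;\ln\rho+1+\min\Big\{1,\frac{K}{\ln\rho}\Big\},\tag{1}$$
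where $K$ is a large absolute constant.

**Prior work.** Table I in the Appendix compares the closest guarantees. Dughmi and Ghosh [2] obtain ratio 2 for truthful weighted matching when an agent's utility equals the planner's weight. Krysta et al. [3] allow arbitrary preferences and obtain $e/(e-1)$ when the weight depends only on the agent. Acharya et al. [4] impose a floor on the planner's objective. Honarvar et al. [5] find optimal lotteries in a continuum market with a known distribution and a common ranking. Here the weight depends on the pair, preferences are unrestricted, and workers can understate the weights by shirking.

The closest technique is due to Ma and Simchi-Levi [6], who study online matching with several prices. We borrow their random reserves and adapt their hard instance. The reciprocal of our lower-bound constant $\gamma(\rho)$ is the continuum limit of their competitive ratio. Their analysis, like ours, uses the randomized primal–dual method of [7].

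In our terms, [6] covers workers who rank tasks in one common order, the order of arrival. Different rankings create a new obstacle. Revenue is collected at the worker-optimal stable matching, while a worker's options are set by the task-optimal stable matching of the others [8], and the two can be far apart. Our main new step bounds this gap by closing a small random set of tasks. Imbalance is known to shrink the set of stable matchings when preferences are random [9]. Our bound holds for arbitrary preferences.

Contribution (a) rests on classical tools. Its optimality among stable mechanisms adapts an argument of Alcalde and Barberà [10], and its lower bound adapts the two-agent examples of [2], [3].

## II. Dynamic Matching Mechanism Design

### A. Model and problem formulation

**Workers, tasks and payments.** We use the model of [1]. There are $N$ workers and $N$ clients, each client has one task, and time slots are $t=0,1,\dots$. Task $x$ has quality $g(x)>0$, and the qualities are distinct. On task $x$, worker $i$ chooses a hidden effort $e\in\{0,\delta,\dots,e_{ix}^{max}\}$. She produces output $w=F(i,x)e$, bears cost $C(i,x)e^2$, and is paid $\alpha w^2g(x)$. The client receives the revenue $wg(x)$ less this payment.

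Productivities on a given task are distinct, and costs are arbitrary nonnegative numbers. As in [1], $2\alpha w\le1$ for every feasible output $w$. A client's profit is therefore nonnegative and strictly increasing in output. Write
$$r(i,x)=F(i,x)e_{ix}^{max}g(x),\qquad u(i,x)=\big(\alpha F(i,x)^2g(x)-C(i,x)\big)(e_{ix}^{max})^2 .$$
A fraction $\beta$ of full effort yields revenue $\beta\,r(i,x)$ and worker utility $\beta^2u(i,x)$.

A pair is *profitable* if $u(i,x)\ge0$. A *$\rho$-market* has $1\le r(i,x)\le\rho$ for all pairs. It is *tie-free* if no $u(i,x)$ is zero, each worker's positive values $u(i,\cdot)$ are distinct, and each task's values $r(\cdot,x)$ are distinct. We put $\Lambda=\ln\rho>0$.

**Knowledge and observation structure.** The planner knows $N$ and $\rho$, and observes outputs, revenues and reports. A worker knows her effort sets, and observes only her own assignments, actions, payments and costs.

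**Dynamic matching mechanisms.** A matching rule maps the planner's history to a matching. As in [1], we consider only *long-term* rules, under which the matching is eventually constant along every play. The rules of [1] are deterministic and match everyone. We also allow rules that randomize or leave participants idle, with payoff zero. Our lower bounds apply to both kinds.

Utilities and the total revenue $R$ are limits of expected time averages. If a bounded sequence does not converge, we take its limit along a fixed free ultrafilter. This limit is linear, preserves inequalities, and extends the ordinary one.

**Definition 1 (Prior-free mechanism).** A prior-free mechanism specifies, for each $N$, a long-term rule and worker strategies that form a Nash equilibrium in every $\rho$-market. It is *deterministic* if neither the rule nor the strategies randomize.

**Definition 2 (Long-run stability).** A mechanism is *stable* if the following holds almost surely in every $\rho$-market. Average payoffs converge, and no set of workers and clients can all strictly gain by leaving and then either pairing among themselves under the same payment rule or staying idle.

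The notion in [1] also covers groups of workers who deviate inside the mechanism. Theorem 1 treats those deviations.

**Planner's problem.** Let $R^*$ be the maximum of $\sum r(i,x)$ over matchings of profitable pairs. This is the benchmark in the proof of [1, Theorem 4]. A planner who knew the market could attain it. No deterministic long-term rule earns more in equilibrium, because a worker whose final task is unprofitable exerts zero average effort.

The *ratio* of a mechanism is $\sup R^*/R$ over all $N$ and all $\rho$-markets with $R^*>0$. We write $\Gamma^*(\rho)$ for the infimum of the ratios of prior-free mechanisms.

### B. Proposed mechanisms and their properties

**Matching rules.** We keep the three phases of FILI.

1. **Assessment phase** ($0\le t<N$). A fixed cyclic schedule assigns every worker to every task. The planner records the revenues $\hat r(i,x)\le r(i,x)$.
2. **Reporting phase** ($t=N$). The last assignment is repeated. Each worker submits a ranked list, which may omit tasks.
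3. **Operational phase** ($t>N$). The planner fixes a matching, computed in one or two *stages*.

A stage involves a set of tasks and a set of workers with *reserves* $s_i$. A pair is *admissible* if $x$ is on the list of $i$ and the *bid* $\hat r(i,x)-s_i$ is positive. Tasks rank workers by bid, with ties broken by index. The planner runs worker-proposing G-S on the admissible pairs.

When reserves are drawn from a density of mass less than one, the remaining probability goes to $s_i=\infty$, which leaves the worker idle. We use three rules.

*The stable rule $m^S$.* Run one stage with all workers, all tasks and zero reserves. Then pair the leftover workers and tasks in index order. This rule belongs to the class considered in [1].

*The descending rule $m^D$.* Draw independent reserves with density $1/\big((\Lambda+2)\max(s,1)-s\big)$ on $[0,\rho]$. Run one stage in which tasks rank workers by reserve, highest first, instead of by bid. Equivalently, workers choose admissible tasks in decreasing order of reserve.

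*The closure rule $m^C$*, defined for large $\rho$. Let
$$\Gamma=\Lambda+1+1000/\Lambda,\qquad a=\Gamma/800,\qquad h=\sqrt\rho .$$
Draw independent reserves with density
$$p(s)=\begin{cases}(1+1/a)/(\Gamma-160),&0\le s\le1,\\ 1/(\Gamma s),&1<s\le h,\\ 1/(\Gamma s-10h),&h<s\le\rho.\end{cases}$$
Stage 1 involves the workers with $s_i\in I_1=(h,\rho]$ and starts from the set $Y_1$ of all tasks. Stage 2 involves those with $s_i\in I_2=[0,h]$ and starts from the set $Y_2$ of tasks not matched in stage 1.

Before stage $k$, draw an independent number $y_k\ge0$ with density $f(y)=3a(1+ay)^{-4}$. Close each task of $Y_k$, for that stage only, independently with probability $y_k/(1+y_k)$. Run the stage on the set $X_k$ of open tasks.

**Equilibrium analysis.** We use the maximum-effort, truthful, bang-bang (MTBB) strategy of [1], with shortened lists. The worker exerts full effort during assessment and so learns $u(i,\cdot)$. She lists exactly her profitable tasks, in decreasing order of $u$, with ties broken by index. She then works at full effort if her final task is profitable, and not at all otherwise. All long-run payoffs are then nonnegative, so participation is individually rational.

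**Theorem 1 (Incentives).** Under each of the three rules, and for every realization of the planner's draws, MTBB is weakly dominant. Moreover, no group of workers can all strictly gain by jointly deviating from it.

From now on each rule is paired with MTBB.

**Theorem 2 (Stability and deterministic revenue).**

1. The mechanism $m^S$ is stable. Under Assumptions 2 and 3 of [1], it earns $R^*$.
2. In every tie-free $\rho$-market, every stable prior-free mechanism, randomized or not, earns the same revenue as $m^S$.
3. The ratio of $m^S$ is $1+\rho$. No prior-free mechanism that is deterministic or stable has a smaller ratio.

A better ratio therefore requires both randomizing and giving up stability. Let $\gamma=\gamma(\rho)>1$ be the unique solution of
$$\gamma+\gamma\ln(1-1/\gamma)=\ln\rho .$$

**Theorem 3 (Optimal long-run revenue ratio).**

1. Every prior-free mechanism has ratio at least $\gamma(\rho)\ge\Lambda+1+1/(2\Lambda+4)$.
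2. For every $\rho>1$, the ratio of $m^D$ is at most $\Lambda+2$.
3. For all sufficiently large $\rho$, the ratio of $m^C$ is at most $\Lambda+1+O(1/\Lambda)$.

Together these statements give (1). All proofs are in the Appendix.

**Why closing tasks helps.** Call the winning bid at a task its price. If a task has a higher price in the task-optimal stable matching than in the worker-optimal one, then closing one suitable other task forces the higher price (Lemma 4). Random closure thus turns the gap between the two matchings into revenue.

Closure can also remove the task that a worker holds in the optimum. If she has a close substitute, little is lost. If she has none, she generates revenue well above her reserve when the task is open. The remaining loss is of second order in the closing probability.

## III. Numerical Illustration

The table evaluates the bounds of Theorems 2 and 3.

| $\rho$ | Best deterministic ratio | Lower bound $\gamma(\rho)$ | Guarantee of $m^D$ |
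|---|---|---|---|
| 10 | 11 | 3.48 | 4.30 |
| 100 | 101 | 5.70 | 6.61 |
| 1000 | 1001 | 7.98 | 8.91 |

We have not optimized the constants in $m^C$, and our bound for it improves on $m^D$ only for extremely large $\rho$. Its role is to determine the additive constant in $\Gamma^*(\rho)$ and the order of the next term.

## IV. Conclusion

With heterogeneous tasks, a prior-free planner cannot in general earn the full-information revenue. Deterministic or stable long-term mechanisms lose a factor of $1+\rho$ at best. Randomized ones that may leave workers idle lose a factor of $\ln\rho+1+\Theta(1/\ln\rho)$. We do not know whether $\Gamma^*(\rho)=\gamma(\rho)$ exactly. Our lower bounds do not cover rules that rotate workers forever, or planners who can change the payment rule.

## V. Appendix

**Table I. Guarantees for the planner's objective.**

| | Planner's weights | Workers' preferences | Ratio |
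|---|---|---|---|
| [1] | worker factor × task factor | common order and common profitable set | 1 |
| [2] | arbitrary, public | utility equals weight | 2 |
| [3] | depend on the worker only | arbitrary | $e/(e-1)$ |
| [6] | arbitrary in $[1,\rho]$ | common order (online arrival) | $\gamma(\rho)$ |
| This work | arbitrary in $[1,\rho]$ | arbitrary | $\gamma(\rho)+O(1/\ln\rho)$ |

We use four standard facts about one-to-one matching with strict, possibly incomplete, lists [11, Chapters 2 and 3].

- **(F1)** There are a worker-optimal stable matching $\mu^W$, which G-S computes, and a task-optimal one $\mu^T$. Giving each task the better of its partners in two stable matchings yields a stable matching.
- **(F2)** All stable matchings match the same workers and the same tasks.
- **(F3)** Removing a task makes every worker weakly worse off and every remaining task weakly better off, in both $\mu^W$ and $\mu^T$.
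- **(F4)** (Blocking lemma.) Let $\mu$ be a matching of admissible pairs that some worker strictly prefers to $\mu^W$. Then $\mu$ has a blocking pair whose worker does not strictly prefer $\mu$ to $\mu^W$.

### A. Proof of Theorem 1

Fix the draws, a nonempty group $\mathcal G$, and arbitrary strategies for the other workers. The others observe nothing about the actions of $\mathcal G$ before reporting, so their lists and assessed revenues are fixed. Suppose that every member of $\mathcal G$ strictly gains from a joint deviation from MTBB.

Consider the first stage containing a member of $\mathcal G$. Its workers and tasks are unaffected by the deviation. Call its lists and rankings when $\mathcal G$ follows MTBB the *reference market*. Let $\mu$ be the G-S outcome of this stage after the deviation. For $m^S$, add to $\mu$ the leftover pairs that contain members of $\mathcal G$.

A worker with final task $x$ earns at most $u(i,x)^+$. Hence each member of $\mathcal G$ in this stage is matched by $\mu$ to a profitable task that she strictly prefers to her reference outcome. Since $\hat r\le r$, all pairs of $\mu$ are admissible in the reference market. By (F4), some pair $(j,x)$ with $j\notin\mathcal G$ blocks $\mu$ in that market.

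The deviation leaves the list and bids of $j$ unchanged, and it raises nobody relative to $j$ in the ranking of $x$. After the deviation, the G-S partner of $j$ is $\mu(j)$, and that of $x$ is $\mu(x)$ or nobody. So $(j,x)$ blocks the G-S outcome for the submitted data, a contradiction. Taking $|\mathcal G|=1$ gives dominance. ∎

### B. Markets for the lower bounds

Take any targets $1\le r_1\le\dots\le r_N\le\rho$, and let every effort set be $\{0,\delta\}$. Give the workers distinct full-effort outputs close to 1, and give the tasks distinct qualities close to $r_x$. This can be done so that each $r(i,x)$ lies in $[1,\rho]$ and is as close to $r_x$ as desired.

We fix these data and vary only the costs. For some $\eta>0$, this realizes every profile of vectors $u_i=u(i,\cdot)\in[-\eta,\eta]^N$. Given a prior-free mechanism, let $z_{ix}(u)$ be the long-run expected frequency with which $i$ exerts effort on $x$ in equilibrium.

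**Lemma 1.** For all $u$ and $u_i'$,
$$u_i\cdot z_i(u)\ \ge\ u_i^+\cdot z_i(u_i',u_{-i}).\tag{2}$$
In particular, $z_{ix}(u)=0$ whenever $u_i(x)<0$.

*Proof.* Nobody else observes the costs of $i$. She can therefore reproduce the play of the market $(u_i',u_{-i})$ by running her strategy on the costs she would have seen there. Let her do so until the first slot after $T$ in which her task is unprofitable, and exert no effort from then on.

Her payoffs after $T$ are nonnegative. On the event that the imitated matching is constant from $T$ on, she earns $u_i(x)^+$ in each later slot in which the imitated worker works on $x$. The probability of this event tends to 1 as $T\to\infty$, so the equilibrium condition gives (2). Taking $u_i'=u_i$ gives the last claim. ∎

### C. Proof of Theorem 2

*Part 1.* Equilibrium payoffs are nonnegative, so a gaining coalition contains a pair $(i,x)$ who both gain by working together. Then $x$ is on the list of $i$, and she prefers it to her G-S outcome. Hence $x$ holds a worker $j$ with $r(j,x)\ge r(i,x)$, who works at full effort. The client's profit increases with output, so the client cannot gain.

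Under Assumptions 2 and 3 of [1], all workers list the same tasks in decreasing order of quality. Also $r(i,x)=w_ig(x)$, where $w_i$ is the full-effort output of $i$. G-S matches the listed tasks assortatively, which yields $R^*$ by the rearrangement inequality.

*Part 2.* Take a stable prior-free mechanism and a tie-free market. Let $\mu$ consist of the profitable pairs in the final matching. Almost surely the following hold.

- A worker with an unprofitable final task has zero average effort, since otherwise she gains by leaving.
- Each pair of $\mu$ works at full effort with frequency one, since otherwise both members gain by leaving together and doing so.
- The matching $\mu$ is stable for the MTBB lists and the rankings by $r$, since both members of a blocking pair would gain by leaving.

So each worker earns at most her payoff under $\mu^W$, with equality only if she has the same partner.

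Suppose $\mu^W(i)=x$. Raise the costs of $i$ until all her other tasks are unprofitable. The new market is tie-free and $\mu^W$ is stable in it. By (F2) and the observations above, the mechanism there has her work on $x$ at full effort with frequency one, almost surely. She can imitate this play in the original market and earn $u(i,x)$. Hence $\mu=\mu^W$ almost surely, and the revenue equals that of $m^S$.

*Part 3.* Let $(i,x)$ belong to a matching attaining $R^*$. If G-S matches $i$, she generates at least $1\ge r(i,x)/\rho$. Otherwise, task $x$ generates at least $r(i,x)$. Summing gives $R^*\le(1+\rho)R$.

For the lower bound, use Section B with $N=2$ and targets $(1,\rho)$. Take a deterministic mechanism with finite ratio. When $u_1=u_2=(\eta,-\eta)$, some worker, say worker 1, has $z_{11}=z>0$.

Change $u_1$ to $(\eta,\eta z/2)$. By (2) she earns at least $\eta z$, so her final task is task 1. Worker 2 then produces nothing, by Lemma 1. Thus $R\le r(1,1)$, while $R^*\ge r(2,1)+r(1,2)$. The quotient can be made arbitrarily close to $1+\rho$.

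This argument applies in particular to $m^S$, and its markets are tie-free. By part 2, the bound extends to all stable mechanisms. ∎

### D. Proof of Theorem 3, part 1

The left side of the equation defining $\gamma$ equals $\gamma-1-\sum_{k\ge2}1/(k\gamma^{k-1})$. It increases from $-\infty$ to $\infty$ and exceeds $\Lambda$ at $\Lambda+2$. Hence $\gamma<\Lambda+2$ and $\gamma\ge\Lambda+1+1/(2\gamma)$, which gives the stated estimate.

Take a mechanism with finite ratio $\kappa$. Put $\lambda=1-1/\gamma$ and $v_x=(N-x+1)/N$. Use Section B with targets
$$r_x=\min\{\rho,\max\{1,\lambda/v_x\}\},\qquad |r(i,x)-r_x|\le1/N .$$
For $d\in\{1,\dots,N\}^N$, let $R^*(d)$ be the benchmark when the profitable tasks of each worker $i$ are $1,\dots,d_i$.

The mechanism may exploit cardinal utilities. The next lemma removes that dependence.

**Lemma 2.** There are numbers $q_{ix}(d_{-i})\ge0$ with $\sum_xq_{ix}(d_{-i})\le1$ such that, for every $d$, the numbers $\bar z_{ix}=q_{ix}(d_{-i})\mathbf 1[x\le d_i]$ satisfy
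$$\sum_i\bar z_{ix}\le1\ \text{ for all }x,\qquad \sum_{i,x}r(i,x)\bar z_{ix}\ge R^*(d)/\kappa .$$

*Proof.* Given positive integers $n_{i2},\dots,n_{iN}$, set $u_i(1)=\eta$, set $u_i(x)=u_i(x-1)/n_{ix}$ for $2\le x\le d_i$, and set $u_i(x)=-\eta$ for $x>d_i$. Let $\bar z$ be the iterated ultrafilter limit of $z(u)$ as all these integers tend to infinity. We take the limits for worker $N$ first, then for worker $N-1$, and so on. For each worker we use the order $n_{i2},n_{i3},\dots$. Both displayed inequalities survive the limits. It remains to identify the form of $\bar z$.

Fix $i$, $d_{-i}$, and the integers of the workers $j<i$. Take the limits for the workers $j>i$. This gives a vector $\zeta(u_i)$ for each $u_i\in[-\eta,\eta]^N$, and (2) still holds for $\zeta$. Let $\mathcal K_0$ be the closure of the range of $\zeta$. Then $\zeta(u_i)$ vanishes where $u_i<0$, and it maximizes $u_i^+\cdot z$ over $\mathcal K_0$.

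Let $\mathcal K_k$ be the set of maximizers of $z_k$ over $\mathcal K_{k-1}$. These sets are compact and nonempty, and $\mathcal K_N$ is a single point $q$ that does not depend on $d_i$.

Write $L_{d_i}(z)=z_{d_i}$ and $L_k(z)=z_k+L_{k+1}(z)/n_{i,k+1}$ for $k<d_i$, so that $u_i^+\cdot z=\eta L_1(z)$. We claim that for $k\le d_i$, after the limits in $n_{i2},\dots,n_{ik}$, the resulting vector is a maximizer of $L_k$ in $\mathcal K_{k-1}$. This holds for $k=1$.

For the inductive step, let $z^n$ be that vector when $n_{i,k+1}=n$. For any $z'\in\mathcal K_k$,
$$q_k+L_{k+1}(z')/n\ \le\ z^n_k+L_{k+1}(z^n)/n,\qquad z_k^n\le q_k .$$
Thus $z_k^n\to q_k$ and $L_{k+1}(z^n)\ge L_{k+1}(z')$, which proves the claim for $k+1$.

At $k=d_i$, the vector equals $(q_1,\dots,q_{d_i},0,\dots,0)$. The remaining limits preserve this form, with $q$ replaced by its limit. ∎

Draw the $d_i$ independently and uniformly, and put $b_x=\sum_i\mathbb E\,q_{ix}(d_{-i})$. Then $\sum_xb_x\le N$. By independence, $\mathbb E\sum_i\bar z_{ix}=v_xb_x\le1$. This is the same budget accounting as for the common lotteries of [5]. It gives
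$$\sum_xr_xv_xb_x\le\lambda N+\sum_x(r_x-\lambda/v_x)^+=\lambda N+\sum_x(1-\lambda/v_x)^+=N(1+\lambda\ln\lambda)+o(N).$$

Next, sort the $d_i$ as $d_{(1)}\le\dots\le d_{(N)}$ and let $\ell=\max_k(k-d_{(k)})^+$. By the Glivenko–Cantelli theorem, $\mathbb E\,\ell=o(N)$. For $k>\ell$, task $k-\ell$ is profitable for the $k$th worker in this order. Therefore
$$\mathbb E\,R^*(d)\ge\sum_xr_x-o(N)=N(1+\lambda\Lambda)-o(N).$$
Letting $N\to\infty$ gives $\kappa\ge(1+\lambda\Lambda)/(1+\lambda\ln\lambda)$. Since $\Lambda=\gamma(1+\ln\lambda)$ and $\gamma\lambda=\gamma-1$, this quotient equals $\gamma$. ∎

### E. Proof of Theorem 3, part 2

The reserve density has mass at most $1/(\Lambda+1)+\Lambda/(\Lambda+1)=1$. When worker $j$ takes a task, credit $s_j$ to the task and $(\Lambda+2)\max(s_j,1)-s_j$ to the worker. The total credit is at most $\Lambda+2$ times the revenue.

Fix a pair $(i,x)$ of an optimal matching, and fix the other reserves. Let $\theta$ be the reserve of the worker who takes $x$ when $i$ is absent, or 0 if nobody does. By induction along the order of choice, inserting $i$ can only shrink the set of tasks available to each other worker. So $x$ receives credit at least $\theta$ for every $s_i$.

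If $\theta<s_i<r(i,x)$, then $x$ is available and admissible at the turn of $i$, so she is matched. Her credit is the reciprocal of the reserve density, so its expectation is at least $r(i,x)-\theta$. The two expected credits thus total at least $r(i,x)$. Summing over the optimal matching gives $R^*\le(\Lambda+2)R$. ∎

### F. Prices under random closure

Fix a set of workers who follow MTBB, and fix their reserves. Assume that no two bids at a task are equal, which holds almost surely.

The *price* of a task in a matching is the bid of its partner, or 0 if it has none. For a task set $X$, let $\omega_x(X)$ and $\tau_x(X)$ be the prices of $x$ in $\mu^W$ and $\mu^T$. Define
$$P(X)=\sum_{x\in X}\tau_x(X),\qquad D_x(X)=\sum_{z\in X\setminus x}\big(\tau_z(X\setminus x)-\tau_z(X)\big),\qquad D(X)=\sum_{x\in X}D_x(X),$$
$$Q(X)=\sum_{(i,x)\in\mu^W}\big(r(i,x)-\max(s_i,1)\big),\qquad B(X)=\sum_{(i,x)\in\mu^W}(1-s_i)^+ .$$
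All summands are nonnegative, by (F3) in the case of $D_x$. Also $\sum_x\omega_x=Q+B$ and $P\le R^*$.

The first lemma is the part of the menu description of [8] that we need.

**Lemma 3.** Add a worker $i$, whose bids tie with no others. Call $x\in X$ *accessible* if it is on her list and her bid exceeds $\tau_x(X)$, computed without her. She is matched if and only if some task is accessible, and any task she receives is accessible. If she is unmatched, the set of matched tasks is the same as without her.

*Proof.* If no task is accessible, the old $\mu^T$ remains stable. By (F2), she is unmatched and the same tasks are matched.

Conversely, a stable matching that leaves her unmatched is also stable without her. Its prices are at least her bids on the listed tasks and at most $\tau$, so no task is accessible.

Finally, if she receives $x$, the matching remains stable when her list is cut to $x$ alone. By the first paragraph, $x$ is accessible. ∎

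**Lemma 4.** If $\omega_x(X)<\tau_x(X)$, then $\omega_x(X\setminus z)\ge\tau_x(X)$ for some $z\in X\setminus x$.

*Proof.* By (F1), among the stable matchings in which $x$ has price below $\tau_x(X)$, there is one, $\nu$, that is best for all tasks. Let $j=\mu^T(x)$. By (F2), $\nu$ matches $j$ to some task $z$, and $z\ne x$. Since $\mu^T(z)\neq j$, the price of $z$ in $\nu$ is below $\tau_z(X)$.

Let $\mu'$ be the worker-optimal stable matching for $X\setminus z$. Let $\mathcal A$ be the set of workers who strictly prefer $\mu'$ to $\mu^T$. Stability of $\mu'$ gives the following.

$(*)$ If a task other than $z$ strictly prefers its partner in $\mu^T$ to its outcome in $\mu'$, that partner lies in $\mathcal A$.

By stability of $\mu^T$, every task in $\mu'(\mathcal A)$ satisfies the hypothesis of $(*)$. So $\mu'(\mathcal A)\subseteq\mu^T(\mathcal A)$, and counting shows that these sets are equal. Using $\mu'$ on $\mathcal A$ and $\mu^T$ on the other workers therefore defines a matching $\sigma$.

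In $\sigma$, each worker has the better of her two outcomes, and each task has one of its two outcomes. Task $z$ has its partner from $\mu^T$. A pair blocking $\sigma$ would block $\mu'$ or $\mu^T$, so $\sigma$ is stable for $X$. Each task other than $z$ has the lower of its two prices. We saw this above for tasks in $\mu'(\mathcal A)$, and for the others it follows from $(*)$.

The price of $z$ is higher in $\sigma$ than in $\nu$. By the choice of $\nu$, the price of $x$ in $\sigma$ must be $\tau_x(X)$. That price is $\min\{\tau_x(X),\omega_x(X\setminus z)\}$. ∎

**Lemma 5.** Let $a\ge1$ and let $y$ have density $f$. Form $X$ by keeping each task of a fixed set independently with probability $1/(1+y)$. Then
$$\mathbb E[(1+y)P+yD]\le40a\,\mathbb EQ+16\,\mathbb EB+4R^*/a^2 .$$

*Proof.* Direct integration gives $\mathbb Ey=1/(2a)$ and $\mathbb Ey^2=1/a^2$. For a function $\Phi$ of $X$, put $\bar\Phi(y)=\mathbb E[\Phi\mid y]$. Differentiating the product measure gives the Margulis–Russo formula
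$$(1+y)\bar\Phi'(y)=\mathbb E\Big[\sum_{z\in X}\big(\Phi(X\setminus z)-\Phi(X)\big)\,\Big|\,y\Big].$$

For $\Phi=Q+B$, the inner sum equals
$$\sum_{x\in X}\sum_{z\in X\setminus x}\big(\omega_x(X\setminus z)-\omega_x(X)\big)-(Q+B).$$
By (F3) and Lemma 4, this is at least $P-2(Q+B)$. By (F3), removing a task can only shrink the set of matched workers, so $\bar B'\le0$. Applying the formula also to $\Phi=P$, we obtain
$$\bar P\le(1+y)\bar Q'+2\bar Q+2\bar B,\qquad \bar D=(1+y)\bar P'+\bar P .\tag{3}$$

We have $-f'=4af/(1+ay)$ and $1+y\le1+ay$. The functions $\bar Q$ and $\bar P$ are bounded and nonnegative. Integrating by parts,
$$\int_0^\infty f\,(1+y)\bar Q'\,dy\le\int_0^\infty\Big(\frac{4a(1+y)}{1+ay}-1\Big)f\bar Q\,dy\le(4a-1)\mathbb EQ .$$
Hence $\mathbb EP\le5a\,\mathbb EQ+2\,\mathbb EB$.

Multiply the second relation in (3) by $yf$ and integrate by parts. The boundary terms vanish, so
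$$\mathbb E[yD]=\int_0^\infty(1+y)\Big(\frac{4ay}{1+ay}-1\Big)f\bar P\,dy\le3\,\mathbb E[(1+y)P].$$
Finally, $1+y\le2+y^2$ and $P\le R^*$ give $\mathbb E[(1+y)P]\le2\,\mathbb EP+R^*/a^2$. Combining these three bounds proves the lemma. ∎

### G. Proof of Theorem 3, part 3

We have
$$\Gamma\int_0^\rho p\le\frac{\Gamma+800}{\Gamma-160}+\Lambda+\ln\frac{\Gamma}{\Gamma-10}=\Lambda+1+\frac{970}{\Gamma}+O(\Gamma^{-2}).$$
So $p$ has mass at most one for large $\rho$. We also take $\rho$ large enough that $a\ge1$, $\rho\ge16$ and $\Lambda/(4\Gamma)\ge1/5$. Then
$$\Pr[s_i\le h]\ge1/5,\qquad \Pr[\rho^{3/4}<s_i\le\rho]\ge1/5.\tag{4}$$

**Step 1: accounting for revenue.** Let $Q_k$ be the value of $Q$ in stage $k$, and put $Q_{\rm tot}=Q_1+Q_2$. Let $M_0$ count the matched workers with $s_i\le1$, and let $M_1$ count the workers matched in stage 1. The two stages' values of $B$ sum to at most $M_0$.

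Let $\chi(s)=1+1/a$ for $s\le1$, and $\chi(s)=1$ otherwise. Holding all randomness except $s_i$ fixed, define
$$A_i=\int_0^\rho \chi(s)\,\mathbf 1[i\text{ is matched when }s_i=s]\,ds,\qquad A=\sum_i\mathbb EA_i .$$
On the three ranges of $s$, the quotient $\chi/p$ equals $\Gamma-160$, $\Gamma s$ and $\Gamma s-10h$. Therefore
$$A+160\,\mathbb EM_0+10h\,\mathbb EM_1+\Gamma\,\mathbb EQ_{\rm tot}=\Gamma R.\tag{5}$$

**Step 2: the shortfall of one worker.** Fix an optimal matching, with $n$ pairs. Let $(i,x)$ be one of its pairs and write $r=r(i,x)$. Run the mechanism without $i$. In Steps 2 and 3, the sets $Y_k,X_k$ and all prices refer to this run, which is independent of $s_i$.

For $X\subseteq Y_k$, let $\theta_k(X)$ be the maximum of $r(i,z)-\tau_z(X)$ over her profitable tasks $z\in X$. Prices here are those of the stage-$k$ workers, and an empty maximum is $-\infty$.

If $s_i\in I_k$, the actual stage $k$ is obtained by adding $i$ to this run's stage $k$. By Lemma 3, apart from finitely many values of $s_i$, she is then matched exactly when $s_i<\theta_k(X_k)$. Let $\Delta_k(X)$ be the length of $I_k\cap[\theta_k(X),r]$, and put $\Delta^i=\Delta_1(X_1)+\Delta_2(X_2)$. Since $r\ge1$ and $\chi\le2$,
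$$A_i\ge r+1/a-2\Delta^i.\tag{6}$$

Suppose $x\in X$. Then $\theta_k(X)\ge r-\tau_x(X)$, so $\Delta_k(X)\le\tau_x(X)$.

Let $\theta_k^\circ(X)$ be the maximum defining $\theta_k(X)$, restricted to $z\ne x$. Let $G_k(X)$ be the length of the *gap*
$$I_k\cap\big(\theta^\circ_k(X),\,r-\tau_x(X)\big).$$
Removing $x$ raises no price by more than $D_x(X)$, so $\theta_k(X\setminus x)\ge\theta^\circ_k(X)-D_x(X)$. Consequently,
$$\Delta_k(X\setminus x)\le D_x(X)+G_k(X)+\tau_x(X).$$

Set $\tau_x,D_x,G_k$ to zero when $x\notin X$. Condition on the other reserves, on any earlier stage, and on $y_k$, and suppose $x\in Y_k$. For each $X\ni x$, the outcome $X\setminus x$ is $y_k$ times as likely as $X$. So, under this conditioning,
$$\mathbb E\,\Delta_k(X_k)\le\mathbb E\big[(1+y_k)\tau_x+y_kD_x\big]+\mathbb E[y_kG_k].\tag{7}$$

We always use (7) for stage 1. For stage 2, we use it when $x\in Y_2$ and the event $H=\{\theta_1(X_1)\le\rho^{3/4}\}$ occurs. Both conditions are determined by the conditioning.

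In the remaining cases we use $\Delta_2\le h$. If $H$ fails, then $i$ is matched for almost every $s_i\in(h,\rho^{3/4})$. In that case $A_i\ge\rho^{3/4}/2$, and so $h\le2\rho^{-1/4}A_i$. The remaining cases therefore contribute at most
$$h\Pr[x\notin Y_2]+2\rho^{-1/4}\,\mathbb EA_i\tag{8}$$
to $\mathbb E\Delta^i$.

**Step 3: the gap terms.** Let $G_k'$ be the length of the part of the gap above 1. Then $G_1=G_1'$ and $G_2\le G_2'+1$.

For almost every $s_i$ in the gap, $x$ is the only accessible task, so $i$ receives it by Lemma 3. If also $s_i>1$, she contributes $r-s_i$ to $Q_k$, and $p(s_i)\ge1/(\Gamma r)$. Averaged over $s_i$, her contribution to $Q_k$ is thus at least $G_k'^2/(2\Gamma r)$.

By the inequality of arithmetic and geometric means, $y_kG_k'\le G_k'^2/(8r)+2y_k^2r$. Sum over both stages and all $n$ pairs, and use $\mathbb Ey_k=1/(2a)$ and $\mathbb Ey_k^2=1/a^2$. The gap terms in (7) then total at most
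$$\frac\Gamma4\,\mathbb EQ_{\rm tot}+\frac{4R^*}{a^2}+\frac n{2a}.\tag{9}$$

**Step 4: the price terms.** We now pass from the run without $i$ to the actual run.

If $s_i\le h$, the two runs have the same stage 1. If $H$ holds and $s_i\in(\rho^{3/4},\rho]$, then $i$ is unmatched in stage 1. By Lemma 3 the same tasks are matched there in both runs, so the two runs have the same stage 2.

The reserve $s_i$ is independent of the run without $i$. By (4), the expected contribution of each price term $(1+y_k)\tau_x+y_kD_x$ used in (7) is at most five times its expectation in the actual run. Likewise, $\Pr[x\notin Y_2]$ is at most five times the probability that $x$ is matched in the actual stage 1.

The tasks of the optimal matching are distinct. Summing over them bounds the price terms of stage $k$ by $5\,\mathbb E[(1+y_k)P+y_kD]$, evaluated in the actual stage $k$. Apply Lemma 5 to each stage, conditionally on all reserves and on any earlier stage. The price terms total at most
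$$200a\,\mathbb EQ_{\rm tot}+80\,\mathbb EM_0+40R^*/a^2.\tag{10}$$
The terms (8) total at most $5h\,\mathbb EM_1+2\rho^{-1/4}A$.

**Step 5: conclusion.** Add these bounds and use $200a=\Gamma/4$. Summing over the workers of the optimal matching,
$$2\sum_i\mathbb E\Delta^i\le\Gamma\,\mathbb EQ_{\rm tot}+160\,\mathbb EM_0+10h\,\mathbb EM_1+\frac na+\frac{88R^*}{a^2}+4\rho^{-1/4}A .$$
By (6), $A\ge R^*+n/a-2\sum_i\mathbb E\Delta^i$. Combining this with (5), which also gives $A\le\Gamma R$, we obtain
$$\Big(1-\frac{88}{a^2}\Big)R^*\le\big(1+4\rho^{-1/4}\big)\Gamma R .$$
Since $a=\Gamma/800$, the ratio is at most $\Gamma+O(1/\Gamma)=\ln\rho+1+O(1/\ln\rho)$, uniformly in $N$. ∎
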